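# THE PRICE OF AN UNKNOWN IMPUTATION SUBSPACE IN SUFFICIENT DIMENSION REDUCTION WITH PREDICTORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract:** When some predictors are missing at random, sliced inverse regression (SIR) can be carried out by imputing their first two moments from $r$ linear combinations of the fully observed variables. We study how accurate any estimator of the central subspace can be when these combinations are unknown. The dimension is fixed, and the imputation functions and the complete-case densities of the combinations have Hölder smoothness $s$. Under overlap, boundedness, and the usual SIR conditions, the root-$n$ rate is attainable if $s>r/2$, whereas the existing theory of this method requires $s>r+1$. Below this threshold, the worst-case minimax exponent is $s/r$ for $r/4\le s<r/2$, and $2s/(4s+r)$ for $s<r/4$. Both are smaller than the exponent $2s/(2s+r)$ attainable with known combinations. Hence, an unknown imputation subspace costs a power of $n$. The lower bound uses a binary response, one missing predictor, $2r+1$ observed predictors, and only two candidate subspaces. For a continuous response, we prove a weaker lower bound with the same threshold.

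*Key words and phrases:* Central subspace, imputation, minimax lower bound, missing at random, sliced inverse regression.

## 1. Introduction

Let $Y$ be a scalar response and let $\mathbf X$ be a vector of $p$ predictors. Sufficient dimension reduction looks for the smallest subspace such that $Y$ is independent of $\mathbf X$, given the projection of $\mathbf X$ onto that subspace. This is the central subspace $\mathcal S_{Y|\mathbf X}$ (Cook (1998)), and we denote its dimension by $d$. With complete data, sliced inverse regression (SIR; Li (1991)) estimates it at the root-$n$ rate under the linearity and coverage conditions.

Write $\mathbf X=(\mathbf X_{mis}^T,\mathbf X_{obs}^T)^T$, where the $p_1$ components of $\mathbf X_{mis}$ have observation indicators $\boldsymbol\delta=(\delta_1,\dots,\delta_{p_1})^T$. The vector $\mathbf V=(\mathbf X_{obs}^T,Y)^T\in\mathbb R^q$ is always observed. The predictors are missing at random (MAR) if
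$$\boldsymbol\delta\perp\!\!\!\perp\mathbf X_{mis}\mid\mathbf V.\tag{1.1}$$
Li and Lu (2008) and Zhu, Wang and Zhu (2012) extended SIR to this setting by means of parametric working models. Yang and Wang (2019) dispensed with such models. They assumed that each conditional moment needed for imputation depends on $\mathbf V$ only through an $r$-dimensional index $\Gamma^T\mathbf V$, estimated $\Gamma$ from the complete cases, and smoothed on the estimated index. Their root-$n$ theorem requires smoothness of order greater than $r+1$, and the estimation of $\Gamma$ leaves no trace in their asymptotic expansion. Notably, their smoothness conditions concern only functions of the indices or of $Y$, and the full propensity score may be rough. This leads to two questions:

- How much smoothness does root-$n$ estimation need, and what is the best rate with less?
- Can an estimator that must find $\Gamma$ always do as well as one that is given $\Gamma$?

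Much is known about the related problem of estimating a mean when the $r$ relevant covariates are given. Robins et al. (2008, 2009) developed higher-order estimators and lower bounds. With no smoothness of the propensity score, their exponent is $2s/(2s+r)$, which reaches $1/2$ at $s=r/2$. Balancing weights give the root-$n$ rate whenever the regression class has Rademacher complexity of order $n^{-1/2}$ (Kallus (2020); Hirshberg, Maleki and Zubizarreta (2019)); see Gu et al. (2026) for black-box classes. The threshold $r/2$ is therefore to be expected, although these results do not supply a lower bound for the central subspace.

Less is known about the second question. Bradic et al. (2019) showed that root-$n$ estimation becomes harder when the important regressors are hidden in a dictionary of growing size. In fixed dimension, Serdyukova (2026) found a logarithmic price for an unknown orientation in pointwise multi-index regression. Aronow and Lopatto (2026) and Hou and Li (2026) showed, for other targets, that estimation is slowed when the variables being smoothed over have a rough density. That source of difficulty is excluded here, because the index has a smooth density.

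We answer both questions at the level of exponents. Under the conditions of Section 2, the worst-case minimax risk is $n^{-\rho+o(1)}$, where
$$\rho=\begin{cases}1/2,& s\ge r/2,\\ s/r,& r/4\le s<r/2,\\ 2s/(4s+r),& s<r/4.\end{cases}\tag{1.2}$$
For every $s<r/2$, this is smaller than the exponent $2s/(2s+r)$ attainable with known $\Gamma$. The entire loss already occurs when $\Gamma$ is one of two given matrices, in an example with a binary response and $2r+1$ observed predictors. The main new ingredients are the missingness mechanism in this example and a selection rule that attains the third exponent in (1.2).

Section 2 gives the estimators, conditions, and main results. Section 3 constructs the example, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Minimax Rates under Dimension-reduction-based Imputation

### 2.1. Review

Fix a partition of the real line into finitely many slices, and let $\widetilde Y$ be the slice containing $Y$. Put $\Sigma=\mathrm{Cov}(\mathbf X)$ and $\Lambda=\mathrm{Cov}\{E(\mathbf X|\widetilde Y)\}$. The linearity condition states that the conditional mean of $\mathbf X$, given its projection onto $\mathcal S_{Y|\mathbf X}$, is affine. It implies $\mathrm{Span}(\Sigma^{-1}\Lambda)\subseteq\mathcal S_{Y|\mathbf X}$ (Li (1991)). Equality is called the coverage condition.

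By a *pair* $(R,\Delta)$, we mean $(X_k,\delta_k)$ or $(X_kX_l,\delta_k\delta_l)$, with $k,l\le p_1$. Apart from moments of $\mathbf V$, the matrix $\Sigma^{-1}\Lambda$ depends on finitely many quantities
$$\theta=E(TR)=E\{T\,m(\mathbf V)\},\qquad m(\mathbf V)=E(R|\mathbf V),\tag{2.1}$$
where $T$ is the constant one, a component of $\mathbf X_{obs}$, or the indicator of a slice. Dimension-reduction-based imputation assumes that $m(\mathbf V)=\varphi(\Gamma^T\mathbf V)$, where $\varphi$ and $\Gamma$ may vary with the pair.

### 2.2. Estimation of the imputed moments

We treat $p,p_1,d,r$, the slices, a smoothness $s>0$, and a positive integer $L$ as fixed and known. Let $\mathcal G$ be a known set, finite or infinite, of $q\times r$ matrices with spectral norm at most $L$. Let $\mathcal H^s(L)$ be the Hölder ball on $\mathbb R^r$: derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

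For $s\ge r/4$, we do not estimate $\Gamma$. Fix a smooth, compactly supported function $\chi_0$ equal to one on $[-L,L]^r$, and let
$$\mathcal F=\{\mathbf v\mapsto(\chi_0\varphi)(\Gamma^T\mathbf v):\varphi\in\mathcal H^s(L),\ \Gamma\in\mathcal G\}.$$
Choose $\widehat w\in[0,L]^n$ to minimize $I(w)$, and estimate $\theta$ by $\widehat\theta$, where
$$I(w)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n(\Delta_iw_i-1)T_if(\mathbf V_i)\Big|,\qquad \widehat\theta=\frac1n\sum_{i=1}^n\Delta_i\widehat w_iT_iR_i.\tag{2.2}$$
This is the balancing estimator of the literature cited above, applied to a multi-index class.

For $s<r/4$, selecting $\Gamma$ gives a better bound. We associate with each candidate a heavily undersmoothed imputation function $f$. The function itself cannot be estimated accurately, but $E(Tf)$ and an upper bound on its prediction error can. We select the candidate with the smallest estimated bound. Appendix A gives the construction.

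In either case, we substitute the estimated moments into $\Sigma^{-1}\Lambda$ and take the span of its first $d$ left singular vectors.

### 2.3. Asymptotic properties

Let $\mathcal P(\mathcal G)$ be the set of laws of $(\mathbf X,Y,\boldsymbol\delta)$ that satisfy the following conditions. The response may be discrete or continuous.

**Condition 1.** The central subspace exists and has dimension $d$, and the linearity and coverage conditions hold. The slice probabilities, the eigenvalues of $\Sigma$, and the nonzero eigenvalues of $\Lambda$ are at least $1/L$.

**Condition 2.** $|X_k|\le L$ for $k\le p_1$, and $E\exp(\|\mathbf V\|/L)\le L$.

**Condition 3.** Assumption (1.1) holds, and $P(\Delta=1|\mathbf V)\ge1/L$ for every pair.

**Condition 4.** For every pair, there are $\Gamma\in\mathcal G$, functions $\varphi,g\in\mathcal H^s(L)$, and a union $\Omega\subseteq[-L,L]^r$ of unit lattice cubes with the following properties. First, $m(\mathbf V)=\varphi(\Gamma^T\mathbf V)$. Second, the measure $P(\Delta=1,\Gamma^T\mathbf V\in\cdot)$ has density $g1_\Omega$, and $g\ge1/L$ on $\Omega$.

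**Condition 5.** For every $\Gamma\in\mathcal G$, the vector $\Gamma^T\mathbf V$ has a density bounded by $L$.

Under Conditions 1 and 2, complete-data SIR is uniformly root-$n$ consistent, so any slower rate is due to missingness. Condition 4 is a uniform version, with supports of a simple shape, of what Conditions 2 and 4 of Yang and Wang (2019) require of the indices. Their kernel order plays the role of $s$, and their bandwidth conditions $nh^{2s}\to0$ and $nh^{2(r+1)}/(\log n)^2\to\infty$ force $s>r+1$. Our tail and overlap conditions are stronger than theirs. On the other hand, because we use fixed slices, we need no smoothness of the inverse regression curve. Condition 5 is needed at the incorrect matrices only when $s<r/4$.

Let $\mathrm{dist}$ denote the spectral norm of the difference between the orthogonal projections onto two subspaces. For $n$ independent incomplete observations, define
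$$\mathcal R_n(\mathcal G)=\inf_{\widehat{\mathcal S}}\sup_{P\in\mathcal P(\mathcal G)}E_P\,\mathrm{dist}(\widehat{\mathcal S},\mathcal S_{Y|\mathbf X}),$$
where randomized estimators are allowed. All bounds below hold for sufficiently large $n$, with positive constants that do not depend on $n$.

**Theorem 1.** *For every $\mathcal G$ and every $s>0$, we have $\mathcal R_n(\mathcal G)\le Cn^{-\rho}(\log n)^C$, with $\rho$ given by (1.2). If $s>r/2$, then $\mathcal R_n(\mathcal G)\le Cn^{-1/2}$.*

**Theorem 2.** *Suppose that $s<r/2$ and that the matrices $\Gamma$ in Condition 4 are known. Then some estimator has risk at most $Cn^{-2s/(2s+r)}(\log n)^C$, uniformly under Conditions 1–5.*

Theorem 2 uses a second-order correction in the manner of Robins et al. (2008), and serves as the benchmark for the next result. Let $\mathcal G_0$ consist of all $q\times r$ matrices of norm at most 2 whose submatrix of rows corresponding to $\mathbf X_{obs}$ has all $r$ singular values at least $1/2$.

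**Theorem 3.** *Let $d=1$, $p_1\ge1$, and $p-p_1\ge2r+1$. Let the slices be $\{Y\le0\}$ and $\{Y>0\}$, and let $L\ge L_0(p,r,s)$. There are two matrices $\Gamma_A,\Gamma_B$ such that, whenever $\{\Gamma_A,\Gamma_B\}\subseteq\mathcal G\subseteq\mathcal G_0$,*
$$\mathcal R_n(\mathcal G)\ge\begin{cases}c\,n^{-1/2},&s\ge r/2,\\ c_\eta\, n^{-s/r-\eta}\ \text{ for every }\eta>0,&r/4\le s<r/2,\\ c\,n^{-2s/(4s+r)},&s<r/4.\end{cases}$$
*Consequently, $\mathcal R_n(\mathcal G)=n^{-\rho+o(1)}$.*

**Remark 1.** Take Lipschitz functions of three indices, so that $s=1$ and $r=3$. If $\mathcal G=\{\Gamma_A\}$ or $\mathcal G=\{\Gamma_B\}$, the exponent $2/5$ is attainable. If $\mathcal G=\{\Gamma_A,\Gamma_B\}$, the best exponent is $1/3$, and it remains $1/3$ for the continuum $\mathcal G_0$. For three indices, $s=2$ suffices for the root-$n$ rate, whereas the bandwidth conditions above call for a kernel of order at least five.

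The laws used in Theorem 3 have a binary response, a case that Yang and Wang (2019) treat as an extension of their method. The threshold $r/2$ cannot be lowered by requiring a continuous response.

**Proposition 1.** *Take the dimensions, slices, and $L$ as in Theorem 3, and let $s<r/2$. There is a two-element set $\mathcal G$ such that the minimax risk over those laws in $\mathcal P(\mathcal G)$ for which $Y$ is uniform on $[-1,1]$ is at least*
$$c\,n^{-\max\{1/4,\ 2s/(2s+r)\}}.$$
*If $r\ge2$, it is also at least $c_\eta n^{-\max\{1/4,\ s/(r-1)\}-\eta}$, for every $\eta>0$.*

Comparing the second bound with Theorem 2 shows that a polynomial price persists for continuous responses when $r/6<s<(r-2)/2$.

## 3. A Least Favorable Example

Let $\mathbf X=(X_1,Z,U_A^T,U_B^T)^T$, where $X_1\in[-1,1]$ may be missing, $Z$ is a scalar, and $U_A,U_B\in[0,1]^r$. Write $U=(U_A,U_B)$, $\delta=\delta_1$, and $v=(u_A,u_B,y)$. Any further predictors are taken to be independent, uniform on $[-1,1]$, and always observed.

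Let $Y$ have law $\lambda$, which is uniform on $\{-1,1\}$ for Theorem 3 and uniform on $[-1,1]$ for Proposition 1. For Theorem 3, the two candidates are
$$\Gamma_A^T\mathbf V=U_A,\qquad \Gamma_B^T\mathbf V=U_B+(Y,0,\dots,0)^T.$$
The second index determines both $U_B$ and $Y$. Thus, smoothing on it amounts to smoothing on $U_B$ within each response class.

**(i) The missingness mechanism.** Choose a smooth function $\chi$ supported in $(-1,1)^r$ such that $\sum_{z\in\mathbb Z^r}\chi(u-z)^2=1$. For a small $h>0$ and independent fair signs $\omega_z$, let
$$\zeta(u)=\sum_{z\in\mathbb Z^r}\omega_z\,\chi(u/h-z).$$
This random field satisfies $E\zeta(u)=0$, $E\zeta(u)^2=1$, and $|\zeta|\le2^{r/2}$, and its Hölder norm is $O(h^{-s})$. Its restrictions to sets more than $2h$ apart in the maximum norm are independent.

Let $\zeta_1,\dots,\zeta_J$ be independent copies. We evaluate $\zeta_j$ at $u_A$ when $j$ is odd, and at $u_B$ when $j$ is even. Starting from $D_0=y$ and $Q_0=1$, define
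$$D_j=D_{j-1}-c_j\zeta_j,\qquad Q_j=Q_{j-1}\big(1+\zeta_jD_{j-1}/c_j\big).\tag{3.1}$$
The constants $c_j$, which do not depend on $h$, are chosen successively so that $|\zeta_jD_{j-1}/c_j|\le2^{-j-4}$. Put $Q=Q_J$ and $W=Q-1$, so that $|W|\le1/8$. Also put
$$\sigma_A(u_A)=\sum_{j\text{ odd}}c_j\zeta_j,\qquad\sigma_B(u_B)=-\sum_{j\text{ even}}c_j\zeta_j,$$
so that $D_J=y+\sigma_B-\sigma_A$.

Two small corrections make the model conditions hold exactly. Let $\sigma_B^\circ$ be $\sigma_B$ minus its $L^2([0,1]^r)$ projection onto the affine functions. Let $E_0$ denote averaging over a uniform $u$ and an independent $y\sim\lambda$, with the fields held fixed, and set
$$Q^\circ=Q-E_0(W|u_A)-E_0(W|u_B,y)+E_0W.$$
Then $1/2\le Q^\circ\le3/2$ and
$$E_0(Q^\circ|u_A)=E_0(Q^\circ|u_B,y)=1.\tag{3.2}$$
In both models below, $P(\delta=1|\mathbf X,Y)=Q^\circ(U,Y)/2$.

**(ii) The two regression models.** Let $\tau>0$ be small, $N=\lceil\tau^{-2}\rceil$, $t(x)=\tanh(\tau x)$, and $M(a)=\sinh(a)/a$. Let $p_Z$ be the density of $\tau$ times a sum of $N$ independent uniform variables on $[-1,1]$. Given $Y=y$, the vector $(X_1,Z,U)$ has density
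$$P_A:\quad\frac{\cosh(\tau x)}{2M(\tau)}\,\{1+t(x)\sigma_A(u_A)\}\,p_Z(z)\,\frac{e^{yz}}{M(\tau y)^N},\tag{3.3}$$
$$P_B:\quad\frac12\,\{1+t(x)\sigma_B^\circ(u_B)\}\,p_Z(z)\,\frac{e^{y(z+\tau x)}}{M(\tau y)^{N+1}}.\tag{3.4}$$
These integrate to one because $t$ is odd and $\int\sigma_B^\circ=0$. The response depends on $\mathbf X$ through $Z$ under $P_A$, and through $Z+\tau X_1$ under $P_B$.

**(iii) The idea of the construction.** To first order in $\tau$, the imputation functions of the two models differ by $\tau D_J/3$. Without the fields, this difference is proportional to $y$ and is easy to detect. Each step of (3.1) changes one imputation function and tilts the selection of complete cases, so that the difference averages to zero given all earlier variables. What remains can be detected only through the newest field.

Because the fields alternate between $U_A$ and $U_B$, tracing the last one back to $Y$ requires a chain of more than $J$ observations, each close to the next in one of the two indices. Such chains are absent when $h^{-r}$ is slightly larger than $n$. The terms of order $\tau^2$ are not cancelled, and they account for the change of exponent at $s=r/4$.

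## 4. Concluding Remarks

Under Conditions 1–5, dimension-reduction-based imputation supports root-$n$ estimation for all $s>r/2$. For $s<r/2$, smoothness of the projected quantities does not allow an estimator to behave as though the imputation subspace were known. The obstacle is the joint dependence of the missingness on competing indices, which neither projection reveals.

We have determined exponents, but not the factors of order $n^{o(1)}$. In particular, a logarithmic gap remains at $s=r/2$. The exact exponent below the threshold for the subclass with a continuous response is also open. Finally, our estimators are designed to establish rates. We make no claim about their limiting distributions or their computational practicality.

## Appendix A: Proofs of Theorems 1 and 2

We write $\lesssim$ for an inequality up to a constant that is uniform over the model, and $\widetilde O$ when a power of $\log n$ is also allowed.

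By Conditions 1 and 2, $\Sigma^{-1}\Lambda$ is a Lipschitz function of the underlying moments on a neighborhood of fixed radius around their true values. It has rank $d$, and its $d$th singular value is bounded below. The loss is at most one, and moments of $\mathbf V$ can be estimated by sample means. By the perturbation bound for singular subspaces, it therefore suffices to estimate each $\theta$ in (2.1) with mean absolute error of the stated order. We truncate estimates to a fixed interval containing $\theta$, so events of probability $O(1/n)$ can be ignored.

**Lemma A.1.** *The estimator (2.2) has mean absolute error $O(n^{-1/2})$, $O(n^{-1/2}\log n)$, or $O(n^{-s/r})$, according as $s>r/2$, $s=r/2$, or $s<r/2$.*

**Proof.** Conditions 3 and 4 imply that $\Gamma^T\mathbf V\in\Omega$ almost surely, so we may take $m\in\mathcal F$. Hence,
$$|\widehat\theta-\theta|\le\Big|\frac1n\sum_i\Delta_i\widehat w_iT_i\{R_i-m(\mathbf V_i)\}\Big|+I(\widehat w)+\Big|\frac1n\sum_iT_im(\mathbf V_i)-\theta\Big|.$$
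The weights are bounded functions of $(\mathbf V_i,\Delta_i)_{i\le n}$. By (1.1), the first term has expectation $O(n^{-1/2})$, as does the last. Moreover, $I(\widehat w)\le I(w^*)$, where $w_i^*=1/P(\Delta_i=1|\mathbf V_i)$.

Given the $\mathbf V_i$, the multipliers $\Delta_iw_i^*-1$ are independent, centered, and bounded. Give $\mathcal F$ the seminorm $\{n^{-1}\sum_i T_i^2f(\mathbf V_i)^2\}^{1/2}$, and let $A^2=n^{-1}\sum_i T_i^2(1+\|\mathbf V_i\|)^2$. Replacing $\Gamma$ by $\Gamma'$ changes $f(\mathbf v)$ by at most $C\|\Gamma-\Gamma'\|^{s\wedge1}(1+\|\mathbf v\|)$. A Hölder ball on a cube has sup-norm entropy $O(x^{-r/s})$ at radius $x$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Thus, $\mathcal F$ has entropy $O(x^{-r/s})$ at radius $Ax$. Chaining down to radius $An^{-s/r}$ gives
$$E\,I(w^*)\lesssim E(A)\Big\{n^{-s/r}+n^{-1/2}+n^{-1/2}\int_{n^{-s/r}}^1x^{-r/(2s)}dx\Big\},$$
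which proves the lemma. ∎

For the remaining cases, divide $[-L,L]^r$ into dyadic cubes of side $2^{-l}$, called cubes of level $l$. Let $\Pi_l$ and $\widetilde\Pi_l$ be the $L^2$ projections onto piecewise polynomials of degree at most $\lceil s\rceil$ and $2\lceil s\rceil$, respectively. Functions on $[-L,L]^r$ are extended by zero.

The kernels of these projections are $O(2^{rl})$ and vanish unless both arguments lie in the same cube. Hence, the projections are uniformly bounded on $L^1$ and $L^\infty$. They approximate a function that is $s$-Hölder on each unit cube with uniform error $O(2^{-sl})$.

Given a vector $U\in\mathbb R^r$ with density at most $L$ and a bounded variable $A$, let $\mu[A]$ be the density of the measure $E\{A1(U\in\cdot)\}$ on $[-L,L]^r$.

**Lemma A.2.** *Let $A_1,A_2,A_3$ be bounded by a constant. Let $K_i$ be either projection of level $l_i$, where $l_1\le l_2\le l_3$, and put $k_i=2^{rl_i}$. From $n$ observations, the integrals $\int\prod_{i=1}^2K_i\mu[A_i]$ and $\int\prod_{i=1}^3K_i\mu[A_i]$ have unbiased estimators whose variances are at most constant multiples of*
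$$n^{-1}+k_1n^{-2}\qquad\text{and}\qquad n^{-1}+k_2n^{-2}+k_1k_2n^{-3},$$
*respectively. Polynomially many such integrals, and means of bounded variables, can be estimated simultaneously with probability $1-O(1/n)$, with errors equal to the corresponding standard deviation bounds up to logarithmic factors.*

**Proof.** For the triple product, use three independent subsamples and the kernel $A_1A_2A_3\int\prod_iK_i(u,U_i)\,du$. It is $O(k_1k_2)$, and vanishes unless $U_1,U_3$ share a cube of level $l_1$ and $U_2,U_3$ share a cube of level $l_2$. Its second moment is therefore $O(k_1k_2)$. After averaging over any one observation, the second moment is $O(k_2)$. After averaging over any two, the kernel is bounded. The Hoeffding decomposition gives the variance bound.

For the double product, the kernel is $O(k_1)$ and vanishes unless $U_1,U_2$ share a cube of level $l_1$, so the same argument applies. For the last assertion, take medians over $C\log n$ independent blocks. ∎

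We next make three preparations that are common to both theorems.

*A finite list of candidates.* Choose a level $b$ with $2^{-b}\asymp n^{-1/(s\wedge1)}$. Let $U_\Gamma$ be the lower corner of the dyadic cube of side $2^{-b}$ containing $\Gamma^T\mathbf V$, plus $2^{-b}\xi$. Here, $\xi$ is an auxiliary uniform vector on $[0,1]^r$, drawn once for each observation. Every $U_\Gamma$ has density at most $L$. For the true $\Gamma$, we have $U_\Gamma\in\Omega$ and, uniformly,
$$m(\mathbf V)=\varphi(U_\Gamma)+O(1/n),\qquad\mu[\Delta]=g1_\Omega+O(1/n).$$

Take an $n^{-C_1}$-net of $\mathcal G$ of polynomial size, and let $\Gamma'$ be its point nearest to $\Gamma$. For large $C_1$,
$$P(U_{\Gamma'}\ne U_\Gamma)\lesssim P(\|\mathbf V\|>n)+2^bn^{1-C_1}\lesssim n^{-2}.$$
Our procedure uses a candidate matrix only through its vector $U$. We may therefore analyze it as though the true matrix were in the net. We index the candidates by $j$, denote the true one by $*$, and omit the index when it is clear.

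*Pilot estimates.* Let $2^{l_0}\asymp(n/\log n)^{1/(2s+r)}$ and $\alpha=2^{-sl_0}$. For each candidate, use half of the sample to form the empirical versions $\widehat g$ and $\widehat G$ of $\Pi_{l_0}\mu[\Delta]$ and $\Pi_{l_0}\mu[\Delta R]$. Put $\bar g=\max(\widehat g,1/L)$. Let $\widehat\varphi$ be the image under $\Pi_{l_0}$ of $\widehat G/\bar g$ truncated to $[-L,L]$.

The functions $\widehat\varphi$ and $1/\bar g$ are uniformly bounded for all candidates. Apply Bernstein's inequality to the polynomial coefficients in each cube. With probability $1-O(1/n)$, the true candidate satisfies $|\bar g-g|+|\widehat\varphi-\varphi|\lesssim\alpha$ on $\Omega$, and $\widehat\varphi=0$ off $\Omega$. We condition on a first half-sample with this property. In particular,
$$|m(\mathbf V)-\widehat\varphi_*(U_*)|\le\gamma:=C_0\alpha,\tag{A.1}$$
where $C_0$ depends only on the constants of the model.

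*Corrected imputation functions.* For a level $\ell\ge l_0$ to be chosen, define
$$e=\mu[\Delta\{R-\widehat\varphi(U)\}],\qquad\psi_l=\Pi_l(e/\bar g),\qquad\psi=\psi_\ell,\qquad f=\widehat\varphi(U)+\psi(U).$$
Note that $e/\bar g=\mu[A]$ for an observable bounded $A$. For the true candidate, $e/\bar g=\varphi1_\Omega-\widehat\varphi+O(\alpha^2)$. Because $\Pi_l\widehat\varphi=\widehat\varphi$ for $l\ge l_0$, this candidate satisfies
$$\|\psi_l-(\varphi1_\Omega-\widehat\varphi)\|_\infty\lesssim2^{-sl}+\alpha^2,\qquad l\ge l_0.\tag{A.2}$$

Let $\bar T=T1(|T|\le\log^2n)$. For any candidate, put
$$\theta_f=E(\bar Tf)=E\{\bar T\widehat\varphi(U)\}+\int\Pi_\ell\mu[\bar T]\cdot\Pi_\ell(e/\bar g).$$
By Lemma A.2, all the $\theta_f$ can be estimated from the second half-sample with error $\widetilde O(n^{-1/2}+2^{r\ell/2}/n)$. By Conditions 2 and 3 and the Cauchy–Schwarz inequality,
$$|\theta_f-\theta|\lesssim n^{-1}+[E\{\Delta(f-m)^2\}]^{1/2}.\tag{A.3}$$

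**Proof of Theorem 2.** Use the true candidate, with $2^\ell\asymp n^{2/(2s+r)}$. By (A.2) and (A.3), the error is
$$\widetilde O\big(2^{-s\ell}+\alpha^2+n^{-1/2}+2^{r\ell/2}/n\big)=\widetilde O\big(n^{-2s/(2s+r)}\big).\qquad∎$$

**Proof of Theorem 1.** Lemma A.1 covers $s\ge r/4$, so suppose that $s<r/4$. Choose levels $\ell$ and $a$ with $2^\ell\asymp n^{2/(4s+r)}$ and $2^{ra}\asymp n$, and put $\varepsilon=2^{-s\ell}\asymp n^{-\rho}$. For large $n$, we have $l_0\le a<\ell$. Comparing exponents gives
$$n^{-1/2}\lesssim2^{r\ell/2}/n\asymp\varepsilon^2,\qquad\alpha^2\lesssim\varepsilon,\qquad\alpha2^{s(\ell-a)}\lesssim1.\tag{A.4}$$

*Step 1: the estimable part of the prediction error.* For $a<l\le\ell$, put $g_l=(\widetilde\Pi_l-\widetilde\Pi_{l-1})\mu[\Delta]$ and $l'=a+\ell-l$. Sums over $l$ run over this range. Because $\psi^2$ lies in the range of $\widetilde\Pi_\ell$, we have $E\{\Delta(R-f)^2\}=\Phi+\Xi$, where
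$$\Phi=E[\Delta\{R-\widehat\varphi(U)\}^2]-2\int(\Pi_\ell e)\psi+\int(\widetilde\Pi_a\mu[\Delta])\psi^2+\sum_l\int g_l\psi_{l'}\psi,$$
$$\Xi=\sum_l\int g_l(\psi-\psi_{l'})\psi.$$
In each cubic term of $\Phi$, all levels are at most $\ell$ and the two smallest sum to at most $a+\ell$. By Lemma A.2 and (A.4), every $\Phi_j$ can be estimated with error $\widetilde O(\varepsilon^2)$.

Truncations of this kind go back to Kerkyacharian and Picard (1996). The difficulty here is that an incorrect candidate need not have any smoothness, so its remainder $\Xi$ may be large.

*Step 2: an estimable bound on the remainder.* Write $\widehat m_j=\widehat\varphi_j(U_j)$, and define
$$S_{ji}=E\Big[\Delta\big\{(R-\widehat m_j)\,\mathrm{sign}(\widehat m_i-\widehat m_j)-\gamma\big\}1(|\widehat m_i-\widehat m_j|>2\gamma)\Big],$$
$$\Psi_j=\sum_l\Big\{4^{s(l-\ell)}\|g_l\|_2^2+4^{s(l'-\ell)}\|\psi-\psi_{l'}\|_2^2\Big\}+\max_iS_{ji}.$$
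The weights are at most one. Thus, Lemma A.2 estimates every $\Psi_j$ with error $\widetilde O(\varepsilon^2)$.

By (1.1), we may replace $R$ by $m$ in $S_{ji}$. By (A.1), the event $|\widehat m_*-\widehat m_j|>2\gamma$ contains the event $|m-\widehat m_j|>3\gamma$. On the former event, $m-\widehat m_j$ has the sign of $\widehat m_*-\widehat m_j$ and exceeds $\gamma$ in absolute value. Therefore,
$$S_{j*}\ge E\{\Delta(|m-\widehat m_j|-3\gamma)_+\}.$$
Split $m-\widehat m_j$ into its truncation to $[-3\gamma,3\gamma]$ and the rest. Since $e=\mu[\Delta(m-\widehat m_j)]$, this gives $\psi=\psi^{(1)}+\psi^{(2)}$, with $\|\psi^{(1)}\|_\infty\lesssim\alpha$ and $\|\psi^{(2)}\|_1\lesssim S_{j*}$. The functions $g_l$ and $\psi-\psi_{l'}$ are uniformly bounded. Hence, for every candidate,
$$|\Xi_j|\lesssim\sum_l\big\{\alpha\|g_l\|_2\|\psi-\psi_{l'}\|_2+S_{j*}\big\}\lesssim\Psi_j\log n.\tag{A.5}$$
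The last step uses the arithmetic–geometric mean inequality, the identity $2\ell-l-l'=\ell-a$, and the last relation in (A.4).

*Step 3: selection.* For the true candidate, (A.1) gives $\max_iS_{*i}=0$. In addition, $\|g_l\|_2\lesssim2^{-sl}$, and (A.2) gives $\|\psi-\psi_{l'}\|_2\lesssim2^{-sl'}+\alpha^2$. It follows that $\Psi_*=\widetilde O(\varepsilon^2)$. By (A.2), we also have $|f_*-m|\lesssim\varepsilon$.

Let $\widehat\jmath$ minimize the estimate of $\Phi_j+\Psi_j\log^2n$. By (A.5), for large $n$,
$$E\{\Delta(R-f_{\widehat\jmath})^2\}\le\Phi_{\widehat\jmath}+\Psi_{\widehat\jmath}\log^2n\le\Phi_*+\widetilde O(\varepsilon^2)\le E\{\Delta(R-f_*)^2\}+\widetilde O(\varepsilon^2),$$
where the expectations refer to a new observation. By (1.1),
$$E\{\Delta(R-f)^2\}=E\{\Delta(R-m)^2\}+E\{\Delta(f-m)^2\}.$$
Thus, $E\{\Delta(f_{\widehat\jmath}-m)^2\}=\widetilde O(\varepsilon^2)$. By (A.3), the estimate of $\theta_{f_{\widehat\jmath}}$ is within $\widetilde O(\varepsilon)$ of $\theta$. ∎

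## Appendix B: Proofs of Theorem 3 and Proposition 1

We use the notation of Section 3. The argument compares two mixtures, as in Robins et al. (2009). Matching mixtures on small connected groups of observations is also used by Aronow and Lopatto (2026). Constants may now depend on $J$, except for $L_0$. We first prove three lemmas.

**Lemma B.1.** *Suppose that $\tau\to0$ and $\tau\le ch^s$, where $c$ is sufficiently small in terms of $J$. For a binary response, all large $n$, and every realization of the fields, $P_A$ and $P_B$ belong to $\mathcal P(\mathcal G)$ for each $\mathcal G$ in Theorem 3. Their central subspaces do not depend on the fields and are at distance $\tau/(1+\tau^2)^{1/2}$.*

**Proof.** Under either law, $\mathbf X$ has a density that is positive on an open box and zero outside its closure. Hence, the central subspace exists (Cook (1998, Chap. 6)). By (3.3) and (3.4), it is the line corresponding to $Z$ under $P_A$, and to $Z'=Z+\tau X_1$ under $P_B$. This gives the distance.

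Under $P_A$, the vector $(X_1,U)$ is independent of $Z$, so linearity holds. Under $P_B$, the density of $\mathbf X$ is a function of $Z'$ times the density
$$p_0(x,z,u)=\tfrac12\{1+t(x)\sigma_B^\circ(u_B)\}p_Z(z).$$
We may therefore compute conditional means given $Z'$ under $p_0$. Because $\sigma_B^\circ$ is orthogonal to affine functions, under $p_0$ the variable $X_1$ is uniform and independent of $Z$, and $E(U|X_1,Z)$ is constant. Thus, $Z'/\tau$ is a sum of $N+1$ independent uniform variables, one of which is $X_1$. Exchangeability gives
$$E(\tau X_1|Z')=\frac{Z'}{N+1},\qquad E(Z|Z')=\frac{NZ'}{N+1},$$
which proves linearity.

Under both laws, $Z$ is independent of $(X_1,U)$ given $Y$, and the conditional density of $(X_1,U)$ tends uniformly to the uniform density. Given $Y=y$, the variable $Z$ is a sum of $N$ independent terms bounded by $\tau$. It is therefore uniformly sub-Gaussian, with mean $y/3+o(1)$ and variance $1/3+o(1)$. It follows that $\Sigma$ tends to a positive diagonal matrix. With two slices, $\Lambda$ has rank one, and its diagonal entry for $Z$ is bounded below. Coverage follows from linearity and $d=1$. This verifies Conditions 1 and 2. Condition 3 holds because $Q^\circ\ge1/2$.

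For small $c$, the Hölder norms of $\tau\sigma_A$ and $\tau\sigma_B^\circ$ on a fixed neighborhood of $[0,1]^r$ are at most one, and their suprema there tend to zero. Under $P_A$, the function $E(X_1|\mathbf V)$ is a bounded multiple of $\tau\sigma_A(U_A)$, and $E(X_1^2|\mathbf V)$ is constant. By (3.2), Condition 4 holds for $\Gamma_A$ with $g=1/2$.

Under $P_B$, for $i=1,2$,
$$E(X_1^i|\mathbf V)=\frac{a_i(Y)+b_i(Y)\tau\sigma_B^\circ(U_B)}{1+b_0(Y)\tau\sigma_B^\circ(U_B)}.$$
Here, $a_i(y)$ and $b_i(y)$ are the means of $x^i$ and $x^it(x)/\tau$ under the density $e^{\tau xy}/\{2M(\tau y)\}$. They and their derivatives are bounded uniformly in $\tau$. The denominator is the density of $(U,Y)$ with respect to $du\,\lambda(dy)$. Because it does not depend on $u_A$, (3.2) gives $P(\delta=1|U_B,Y)=1/2$. The support of $\Gamma_B^T\mathbf V$ consists of two unit cubes at distance one, so smooth cutoffs extend all the relevant functions to $\mathbb R^r$. This verifies Condition 4.

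Finally, the density of $Z$ given $Y$ is log-concave with variance bounded below, and hence is bounded. Given $Y$, the density of $\mathbf X_{obs}$ is thus at most twice a product of bounded univariate densities. For $\Gamma\in\mathcal G_0$, the Cauchy–Binet formula gives an $r\times r$ minor of the $\mathbf X_{obs}$ rows that is bounded away from zero. Changing variables in these $r$ coordinates and integrating over the others proves Condition 5. None of the resulting bounds depends on $J$. ∎

Call a polynomial in $\zeta_1,\dots,\zeta_J$, evaluated at one point $v$, *centered in $\zeta_j$* if its expectation over $\zeta_j$ is zero when the other variables are held fixed. Put $F_j=Q_jD_j$. By (3.1),
$$F_j=F_{j-1}(1-\zeta_j^2)+\zeta_jQ_{j-1}(D_{j-1}^2/c_j-c_j),$$
so $F_j$ is centered in $\zeta_j$ for $j\ge1$. Furthermore,
$$W=\sum_{j=1}^JW_j,\qquad W_j=\zeta_jF_{j-1}/c_j.\tag{B.1}$$
The term $W_j$ involves no field of index greater than $j$. It is centered in $\zeta_j$ and, if $j\ge2$, also in $\zeta_{j-1}$.

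Call two points *$A$-close* if their $u_A$ coordinates are within $2h$ in the maximum norm. The connected components of this relation are the *$A$-clusters*. Define $B$-clusters in the same way. The *cluster graph* is the bipartite multigraph whose vertices are the clusters, in which each point is an edge joining its $A$-cluster to its $B$-cluster.

**Lemma B.2.** *Suppose that the cluster graph of $v_1,\dots,v_k$ is a tree and that $k\le J$. Then, for any choice of signs,*
$$E\Big[F_J(v_1)\prod_{i=2}^k\{1\pm W(v_i)\}\Big]=0,$$
*where the expectation is over the fields.*

**Proof.** Expand the product using (B.1). Up to sign, each term has the form $F_J(v_1)\prod_{i\in I}W_{j_i}(v_i)$, with $1\notin I$. Suppose that such a term has nonzero expectation.

Say that an edge is *pinned at level $j$* at one of its endpoints if its factor is centered in $\zeta_j$ and that endpoint is on the side, $A$ or $B$, on which $\zeta_j$ is evaluated. In that case, some other edge at the same vertex must have a factor involving $\zeta_j$. Otherwise, the value of $\zeta_j$ at the pinned edge is independent of every other variable in the term, and integrating it out gives zero.

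The edge $e_0=v_1$ is pinned at level $J$. Suppose that $e_0,\dots,e_i$ form a path, and that $e_i$ is pinned at the end of the path at a level of at least $J-i\ge1$. Another edge $e_{i+1}$ at that vertex involves the same field. Because the graph is a tree, $e_{i+1}$ is not on the path. Its factor is therefore some $W_j$ with $j\ge J-i$.

If $J-i\ge2$, this factor is centered in both $\zeta_j$ and $\zeta_{j-1}$, which lie on opposite sides. Hence, $e_{i+1}$ is pinned at its other endpoint at a level of at least $J-i-1$, and the construction continues. We obtain distinct edges $e_0,\dots,e_J$, contradicting $k\le J$. ∎

**Lemma B.3.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]^{2r}$. Suppose that $nh^r\le n^{-\eta}$ for some $\eta>0$, and fix an integer $K>1/\eta$. With probability tending to one, every component of the cluster graph is a tree with at most $K$ edges.*

**Proof.** A larger component contains $K+1$ points connected by $A$-closeness or $B$-closeness. Summing over spanning trees, the expected number of such sets is $O(n^{K+1}h^{rK})=o(1)$.

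Now consider $k\le K$ given points. The probability that they form a component with $a$ clusters of type $A$ and $b$ clusters of type $B$ is $O(h^{r(k-a)+r(k-b)})$, because $U_A$ and $U_B$ are independent. If the component is not a tree, then $a+b\le k$. The expected number of these components is thus $O\{(nh^r)^k\}=o(1)$. ∎

**Proof of Theorem 3.** Given $Y$, the variable $Z$ is independent of everything else and has the same law in both models. We can therefore omit it, along with any additional predictors, when comparing the models.

For $s\ge r/2$, take $J=0$ and $\tau=cn^{-1/2}$. There are no fields, and the squared Hellinger distance for one observation is $O(\tau^2)$. Lemma B.1 and Le Cam's two-point inequality give the result.

For $r/4\le s<r/2$, fix $\eta>0$ and take $h=n^{-(1+\eta)/r}$. For $s<r/4$, take $h=n^{-2/(4s+r)}$ and $\eta=(r-4s)/(r+4s)$. In both cases,
$$nh^r=n^{-\eta},\qquad n^2h^{r+4s}\le1.\tag{B.2}$$
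Fix $J>1/\eta$ and let $\tau=ch^s$. We bound the total variation distance between the two laws of the observed sample, each averaged over the fields.

*Step 1: removing the corrections.* Let $\nu(dx)=\cosh(\tau x)\,dx/\{2M(\tau)\}$. We use the reference law under which $U$ is uniform, $Y\sim\lambda$, $\delta$ is a fair coin, and $X_1\sim\nu$, all independently. Define
$$\phi(x,y)=\frac{e^{\tau xy}M(\tau)}{M(\tau y)\cosh(\tau x)}=1+yt(x)+O(\tau^2),\qquad\kappa(y)=\int t(x)\phi(x,y)\,\nu(dx).$$
The function $\kappa$ is odd and $O(\tau^2)$. For $y=\pm1$, we have $\phi=1+yt$ exactly. If $Q^\circ$ and $\sigma_B^\circ$ are replaced by $Q$ and $\sigma_B$, the densities of one incomplete observation become
$$L_A=\begin{cases}Q(1+t\sigma_A),&\delta=1,\\2-Q,&\delta=0,\end{cases}\qquad L_B=\begin{cases}Q\,\phi\,(1+t\sigma_B),&\delta=1,\\(2-Q)(1+\kappa\sigma_B),&\delta=0.\end{cases}\tag{B.3}$$
These are probability densities. Because $t$ and $\kappa$ are odd, $U$ is uniform under each of them, whatever the fields.

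Every $W_j$ is centered in a field on side $A$. Its values at two points that are not $A$-close are therefore uncorrelated, and $E_0(W_j|u_B,y)$ has second moment $O(h^r)$. The same argument on side $B$ bounds $E_0(W_j|u_A)$ for $j\ge2$, while $E_0(W_1|u_A)=0$. Likewise, the coefficients of the affine projection of $\sigma_B$ have second moments $O(h^r)$. Hence,
$$E\,E_0\{(Q-Q^\circ)^2+(\sigma_B-\sigma_B^\circ)^2\}=O(h^r).$$
All the densities are bounded above and below. Passing to (B.3) therefore changes each mixture by $O\{(nh^r)^{1/2}\}=o(1)$ in total variation. We work with (B.3) from now on.

*Step 2: one component.* Condition on $U_1,\dots,U_n$, which have the same law under both mixtures and are independent of the fields. Field values in different components of the cluster graph are independent. Thus, each conditional mixture density is a product over the components. By Lemma B.3, we may assume that all components are trees with at most $J$ edges.

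Write $Q^{(i)}=1+(2\delta_i-1)W(v_i)$ and $t_i=t(x_i)$, where $i$ now indexes observations. For a component $I$, expanding (B.3) and using $D_J=y+\sigma_B-\sigma_A$ gives
$$\prod_{i\in I}L_{B,i}-\prod_{i\in I}L_{A,i}=\sum_{i\in I}\delta_it_iF_J(v_i)\prod_{i'\in I\setminus\{i\}}Q^{(i')}+O(\tau^2),\tag{B.4}$$
uniformly in the data and the fields. By Lemma B.2, the sum has expectation zero. The two mixture densities on $I$ are bounded below and differ by $O(\tau^2)$. Their squared Hellinger distance is therefore $O(\tau^4)$.

For a component with one observation, the two mixtures agree exactly. Indeed, since $y=\pm1$,
$$L_B-L_A=\begin{cases}tF_J+t^2yQ\sigma_B,&\delta=1,\\ \kappa(2-Q)\sigma_B,&\delta=0.\end{cases}$$
We have $EF_J=E\sigma_B=0$. For even $j$, integrating out $\zeta_J,\dots,\zeta_j$ in turn gives $E(Q\zeta_j)=EF_{j-1}/c_j=0$. Thus, $E(Q\sigma_B)=0$ as well.

*Step 3: conclusion.* Squared Hellinger distance is subadditive over products. The expected number of components with at least two observations is at most the expected number of close pairs, which is $O(n^2h^r)$. By (B.2), the total variation distance between the mixtures is at most
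$$o(1)+C(n^2h^r\tau^4)^{1/2}\le o(1)+Cc^2\le1/2,$$
for small $c$ and large $n$. By Lemma B.1, the mixtures are supported on members of $\mathcal P(\mathcal G)$ with two fixed central subspaces at distance at least $\tau/2$. Le Cam's inequality for two mixtures (Tsybakov (2009, Chap. 2)) gives $\mathcal R_n(\mathcal G)\gtrsim\tau=ch^s$. This proves the stated lower bounds, and the last assertion follows from Theorem 1. ∎

**Proof of Proposition 1.** Let $\lambda$ be uniform on $[-1,1]$. Keep $\Gamma_A$, and let $\Gamma_B^T\mathbf V$ consist of $Y$ and the first $r-1$ coordinates of $U_B$. Provided that $\sigma_B$ depends only on those coordinates, the verification of Conditions 1–4 in Lemma B.1 applies, with $\Omega=[-1,1]\times[0,1]^{r-1}$ under $P_B$. Condition 5 holds for the two matrices because $(U,Y)$ has a bounded density.

Step 1 and expansion (B.4) did not use that $Y$ is binary. We lose only the exact agreement on single observations. Each of these now contributes $O(\tau^4)$ to the squared Hellinger distance, because $EF_J=0$. For both bounds, take $\tau=c\min(h^s,n^{-1/4})$.

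For the first bound, let $J=1$, so that $\sigma_B=0$, and take $h=n^{-2/(2s+r)}$. Because $s<r/2$, Lemma B.3 bounds all component sizes by a constant, with probability tending to one. By (B.4), a component with at least two observations contributes $O(\tau^2)$. The expected total is $O(n\tau^4+n^2h^r\tau^2)=O(c^2)$.

For the second bound, construct all fields, and define closeness, using only the first $r-1$ coordinates of $u_A$ and $u_B$. Take $h^{r-1}=n^{-1-\eta}$ and $J>1/\eta$. Step 1 and Lemmas B.2 and B.3 apply with $r-1$ in place of $r$. Every component then contributes $O(\tau^4)$, and the total is $O(n\tau^4)=O(c^4)$.

In both cases, the argument of Step 3 gives a lower bound of order $\tau$. Since $\eta>0$ is arbitrary, the proposition follows. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

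Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cook, R. D. (1998). *Regression Graphics: Ideas for Studying Regressions Through Graphics*. Wiley: New York.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* **21**(62), 1–54.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics* **24**, 485–507.

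Li, K. C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Li, L. and Lu, W. (2008). Sufficient dimension reduction with missing predictors. *Journal of the American Statistical Association* **103**, 822–831.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer: New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer: New York.

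Yang, X. and Wang, Q. (2019). Sufficient dimension reduction under dimension-reduction-based imputation with predictors missing at random. *Statistica Sinica* **29**, 1751–1777.

Zhu, L. P., Wang, T. and Zhu, L. X. (2012). Sufficient dimension reduction in regressions with missing predictors. *Statistica Sinica* **22**, 1611–1637.
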